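# Some SSMs are Prime: The Cost of Trading State for Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of state space models (SSMs) is again an SSM, and the state sizes add. We ask when this can be undone for selective (time-varying) models, and determine exactly which stacks represent every SSM with $N$ states. Three layers of state size $\lceil N/2\rceil$ do, while two layers of state size $N-1$ do not. With one state per layer, the required depth is exactly $2N-1$, although $N$ layers suffice for every Mamba-2 head. The obstruction is an explicit diagonal SSM that is *prime*: it is not a product of two smaller ones. We also find how the cost grows with the sequence length $T$. For $T\ge N^7$, splitting an invertible model into two layers requires, in the worst case, $N/2+\Theta(\min\{N,\sqrt{N\log T}\})$ states per layer.

## 1 Introduction

The state space duality (SSD) framework of Dao and Gu (2024) treats a selective SSM as a semiseparable matrix acting along the sequence. Its basic primitive is the scalar recurrence. Among its structural results is a closure property (their Proposition C.1): the product of an $n$-state and an $n'$-state model has at most $n+n'$ states.

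We study the converse. *Is every SSM with a large state a stack of SSMs with small states, and how much state does the stack need?*

For a time-invariant model on one channel the answer is classical: factoring the transfer function gives $N$ first-order sections over $\mathbb C$. A selective model has no transfer function, and it can erase different parts of its state at different times. We show that this changes the answer.

**State for Depth.** Our first results hold at all sequence lengths.

- An SSD head with $N$ states and a skip connection is a product of $N$ one-state SSD heads with skip connections. Every $N$-state SSM is a product of $2N-1$ one-state layers (Section 3).
- For every $N$ there is a diagonal SSM with $N$ states that is **prime**: in any factorization into two layers, one layer still has at least $N$ states (Section 4).
- These constructions match for every choice of layer sizes, and so characterize the stacks that represent all $N$-state models.

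**The Role of Sequence Length.** Our primes have length exponential in $N$, and among invertible models this is unavoidable. At shorter lengths a model splits into two halves with an overhead of $O(\sqrt{N\log T})$ states (Section 5). This bound is tight once $T$ exceeds a fixed polynomial in $N$ (Section 6).

All results concern the linear sequence mixer, with no nonlinearity or extra channels between layers. Section 7 discusses earlier work and what remains open.

## 2 Background and Overview

### 2.1 State Space Models and Their Order

A **system** on real vector spaces $X_0,\dots,X_T$ is a recurrence

$$h_{t+1}=A_th_t+b_tx_t,\qquad y_t=c_th_t+d_tx_t,\qquad h_0=0, \tag{1}$$

with $h_t\in X_t$ and scalars $x_t,y_t$ for $0\le t<T$. It **realizes** the causal (lower triangular) matrix $M$ for which $y=Mx$.

**Definition 2.1.** Let $H_t(M)=M_{t:T,\,0:t}$ be the block that maps inputs before time $t$ to outputs from time $t$ on. The **order** of $M$ is $\operatorname{ord}M=\max_t\operatorname{rank}H_t(M)$.

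This is the quasiseparable order of Eidelman and Gohberg (1999). An $N$-semiseparable matrix in the sense of Dao and Gu, plus any diagonal skip connection, has order at most $N$. Conversely, a matrix of order $N$ is $(N+1)$-semiseparable.

Every system factors $H_t(M)$ as $O_tR_t$. Here $R_t:\mathbb R^t\to X_t$ maps past inputs to the state, and $O_t$ maps the state to future outputs under zero input. Hence $\operatorname{ord}M\le\max_t\dim X_t$. The system is **reachable** at $t$ if $R_t$ is onto, and **minimal** at $t$ if $O_t$ is also injective.

In the other direction, take subspaces

$$K_t\subseteq\ker H_t(M),\qquad K_t\oplus0\subseteq K_{t+1}. \tag{2}$$

Storing the past input modulo $K_t$ realizes $M$ on the spaces $\mathbb R^t/K_t$, and this system is reachable at all times. The choice $K_t=\ker H_t(M)$ shows that the order is the least possible state size.

A causal matrix is invertible exactly when all $d_t\neq0$. Solving (1) for $x_t$ then realizes $M^{-1}$ with the same states $h_t$, and with transitions

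$$A_t^\times=A_t-b_tc_t/d_t .$$

So inversion preserves order. Running two systems in series gives $\operatorname{ord}(FG)\le\operatorname{ord}F+\operatorname{ord}G$.

### 2.2 Interval Decompositions

We use the following standard structure theorem.

**Proposition 2.2** (Gabriel 1972). *Let $A_t:X_t\to X_{t+1}$ be a finite sequence of linear maps between finite-dimensional spaces. There is a multiset of integer intervals $I$, with vectors $v_I(t)\in X_t$ for $t\in I$, such that $\{v_I(t):I\ni t\}$ is a basis of $X_t$ and $A_tv_I(t)=v_I(t+1)$ for $t\in I$. Here $v_I(t)=0$ after $I$ ends.*

If all dimensions are at most $N$, the intervals can be sorted into $N$ families of disjoint intervals. Thus every matrix of order $N$ is a *sum* of $N$ matrices of order at most one. Products behave differently.

### 2.3 Overview: Trading State for Depth

Call a tuple of positive integers $(n_1,\dots,n_K)$ **$N$-universal** if, for every $T$, every causal $T\times T$ matrix of order at most $N$ equals $M_1\cdots M_K$ for causal matrices with $\operatorname{ord}M_i\le n_i$.

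**Theorem 2.3.** *The tuple $(n_1,\dots,n_K)$ is $N$-universal if and only if some layer $j$ satisfies both*

$$n_1+\dots+n_j\ge N\qquad\text{and}\qquad n_j+\dots+n_K\ge N. \tag{3}$$

*In particular, with $n$ states per layer the required depth is exactly $2\lceil N/n\rceil-1$.*

For example, $(64,64,64)$ is $128$-universal and $(127,127)$ is not.

To describe finite lengths, let $s(N,T)$ be the least $n$ such that every invertible causal $T\times T$ matrix of order at most $N$ is a product of two causal matrices of order at most $n$.

**Theorem 2.4.** *For all $N\ge1$ and $T\ge2$, we have $s(N,T)\le N/2+O(\sqrt{N\log T})$. For all sufficiently large $N$ and all $T\ge N^7$,*

$$s(N,T)=\frac N2+\Theta\Big(\min\big\{N,\sqrt{N\log T}\big\}\Big).$$

*For $T\ge2^{6N}$, we have $s(N,T)=N$.*

### 2.4 Notation

Ranges $i{:}j$ exclude $j$, and implied constants are absolute. The standard basis of $\mathbb R^N$ is $e_1,\dots,e_N$, and $\pi_i=I-e_ie_i^\top$ erases coordinate $i$. Permutations act on coordinates. A family of subspaces $P_t\subseteq X_t$ is **$A$-invariant** if $A_tP_t\subseteq P_{t+1}$ for all $t$, and similarly for $A^\times$.

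## 3 State Space Models are Stacks of Scalar Layers

This section proves that condition (3) is sufficient. We first split linear attention with no overhead, and then write a general SSM as a ratio of two linear attentions. The matrices here may be singular.

### 3.1 Splitting Linear Attention

Call a system **plain** on $X$ if $X_t=X$ and $A_t=I$ for all $t$. This is causal linear attention with a skip connection.

**Lemma 3.1.** *Let $M$ be plain on $X$, and let $0\le n\le\dim X$. There are $n$-dimensional subspaces $Q_0,\dots,Q_T$ with the following property. For every common complement $P$ of these subspaces, $M=M_1M_0$, where $M_1$ is plain on $P$, and $M_0$ is plain on $X/P$ with input vectors $b_t \bmod P$.*

*Proof.* Choose $Q_0$ arbitrarily. Given $Q_t$, let $\zeta_t$ be the functional $(q,x)\mapsto c_tq+d_tx$ on $Q_t\oplus\mathbb R$ if this is nonzero, and any nonzero functional otherwise. Its kernel has dimension $n$. We can therefore choose an $n$-dimensional $Q_{t+1}$ containing $q+b_tx$ for all $(q,x)\in\ker\zeta_t$.

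Write $h_t=p_t+q_t$ with $p_t\in P$ and $q_t\in Q_t$, and put $z_t=\zeta_t(q_t,x_t)$. The vector $q_t$ is a linear function of $h_t\bmod P$. So $x\mapsto z$ is a plain system $M_0$ of the stated form.

The increment $p_{t+1}-p_t$ is the projection of $q_t+b_tx_t$ onto $P$ along $Q_{t+1}$. Also $y_t-c_tp_t=c_tq_t+d_tx_t$. Both are linear functions of $(q_t,x_t)$ that vanish on $\ker\zeta_t$. Hence

$$p_{t+1}=p_t+\beta_tz_t,\qquad y_t=c_tp_t+\delta_tz_t$$

for some $\beta_t\in P$ and $\delta_t\in\mathbb R$. This is the system $M_1$. ∎

A generic subspace of the right dimension is a common complement. By induction, a plain system with $m\ge1$ states is a product of $m$ plain one-state systems.

**Corollary 3.2.** *Let $L_{ts}=a_t\cdots a_{s+1}$ for $t\ge s$ be a 1-semiseparable mask. Every SSD head $D+L\circ(CB^\top)$, with $D$ diagonal and $B,C\in\mathbb R^{T\times N}$, is a product of $N$ heads of the same form, each with one state and the same mask $L$.*

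*Proof.* The zeros of $a$ cut the matrix into diagonal blocks. On each block, conjugation by the diagonal matrix of cumulative products of $a$ makes the head plain. Factor each block, conjugate back, and reassemble. ∎

### 3.2 Every SSM is a Ratio of Linear Attentions

The next lemma is an instance of the standard state feedback construction of matrix fractions.

**Lemma 3.3.** *If $\operatorname{ord}M\le N$, then $M=FG^{-1}$, where $F$ and $G$ are plain on $\mathbb R^N$ and have the same input vectors.*

*Proof.* Since $\dim\ker H_t(M)\ge t-N$, we can choose the chain (2) inductively with $\dim K_t=\max(0,t-N)$. Then $\dim X_t=\min(t,N)$, and the surjection $(h,x)\mapsto A_th+b_tx$ has a kernel of dimension at most one. Choose a functional $f_t$ on $X_t$ whose graph meets this kernel only in zero. Then $\tilde A_t=A_t+b_tf_t$ is injective.

Substituting $x_t=f_th_t+u_t$ into (1) gives

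$$h_{t+1}=\tilde A_th_t+b_tu_t,\qquad x_t=f_th_t+u_t,\qquad y_t=(c_t+d_tf_t)h_t+d_tu_t .$$

Thus $x=Gu$ and $y=Fu$ for two systems with a common state equation, and $G$ has unit diagonal. Use the injections $\tilde A_t$ to identify each $X_t$ with a subspace of $X_T\subseteq\mathbb R^N$, and extend the output functionals to $\mathbb R^N$. Both systems become plain. ∎

### 3.3 Sufficiency in Theorem 2.3

Let $j$ satisfy (3), and put $n=\min(n_j,N)$. Write $M=FG^{-1}$ by Lemma 3.3. Apply Lemma 3.1 to $F$ and to $G$, using one complement $P$ that works for both. This gives

$$M=F_1\,\big(F_0G_0^{-1}\big)\,G_1^{-1}.$$

The systems $F_0$ and $G_0$ share a state equation on $\mathbb R^N/P$. The inverse system of $G_0$ therefore already computes the state of $F_0$, so the middle factor has order at most $n$.

Both $F_1$ and $G_1$ are plain with $N-n$ states. If $n=N$ they are diagonal, and we absorb them into the middle factor. Otherwise each of $F_1$ and $G_1^{-1}$ is a product of $N-n$ matrices of order at most one. By (3), the layers on each side of $j$ have total size at least $N-n$, so these factors can be grouped into them. ∎

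## 4 Some State Space Models are Prime

Call a matrix of order $N\ge1$ **prime** if it is not a product of two causal matrices of order less than $N$. The main result of this section is the following.

**Theorem 4.1.** *For every $N$ there is an invertible prime of order $N$ and length at most $2^{6N}$. It is the matrix of a residual selective SSM*

$$h_t=A_th_{t-1}+B_tx_t,\qquad y_t=C_t^\top h_t+x_t, \tag{4}$$

*in which each $A_t$ is diagonal with entries in $\{0,1\}$, and $B_t,C_t\in\{0,\pm1\}^N$.*

A factorization leaves two families of subspaces in the state space, and neither may contain the other. We use erasures on many time scales to force both to be coordinate subspaces. We then permute one into the other.

### 4.1 From Factors to Subspaces

**Lemma 4.2.** *Let a system realize an invertible matrix $M=FG$, where $F$ and $G$ are causal of order at most $n$. There are an $A$-invariant family $P_t$ and an $A^\times$-invariant family $Q_t$ such that*

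$$N-n+\dim(P_t\cap Q_t)\ \le\ \dim P_t,\ \dim Q_t\ \le\ n \tag{5}$$

*whenever the system is minimal at $t$ and $\dim X_t=N$.*

*Proof.* Block multiplication gives $H_t(M)=H'+H''$, where

$$H'=H_t(F)\,G_{0:t,\,0:t},\qquad H''=F_{t:T,\,t:T}\,H_t(G).$$

Let $U_t=\ker H''=\ker H_t(G)$ and $V_t=\ker H'$. Put $P_t=R_tU_t$ and $Q_t=R_tV_t$.

If $x\in U_t$ then $(x,0)\in U_{t+1}$, so $P$ is $A$-invariant. If $x\in V_t$, choose the next input $x_t$ so that $G$ outputs zero at time $t$. Then $(x,x_t)\in V_{t+1}$ and $y_t=0$. The latter forces $x_t=-c_th_t/d_t$, so $h_{t+1}=A_t^\times h_t$. Thus $Q$ is $A^\times$-invariant.

At a minimal time, $W=\ker R_t=\ker H_t(M)$ has codimension $N$. Any two of $U_t,V_t,W$ have the same intersection. Pass to the quotient by this intersection, and let $u,v,w$ be the resulting dimensions. Then $\dim P_t=u$ and $\dim Q_t=v$.

The spaces $U_t$ and $V_t$ now meet trivially, and each has codimension at most $n$. This gives $u,v\le n$. Comparing codimensions with $W$ gives $u-w\ge N-n$. Finally,

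$$\dim P_t-\dim(P_t\cap Q_t)=\dim(U_t+V_t+W)-\dim(V_t+W)\ge(u+v)-(v+w)\ge N-n.$$

The bound for $Q_t$ is symmetric. ∎

### 4.2 Four Moves

We build systems on $\mathbb R^N$ from the moves below, where $v=e_i-e_j$. The last two columns give the product of the transitions over the move.

| Move | Steps $(A,b,c,d)$ | $A$ | $A^\times$ |
|---|---|---|---|
| $\mathsf{clear}_i$ | $(I,0,e_i^\top,1)$, then $(\pi_i,e_i,0,1)$ | $\pi_i$ | $\pi_i$ |
| $\mathsf{swap}_{ij}$ | $(I,v,-v^\top,-1)$ | $I$ | transposition $(i\,j)$ |
| $\mathsf{pole}_i$ | $(\pi_i,e_i,-e_i^\top,1)$ | $\pi_i$ | $I$ |
| $\mathsf{zero}_i$ | $(I,e_i,e_i^\top,1)$ | $I$ | $\pi_i$ |

The three steps in the first two rows have the form (4), with $(B,C)$ equal to $(0,e_i)$, $(e_i,0)$ and $(v,-v)$. The last two moves are used only in Section 6.

A **program** is a sequence of moves, preceded and followed by a clear of every coordinate. Its matrix is invertible. It is minimal at every time between moves, from the end of the opening clears to the start of the closing ones:

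- *$R_t$ is onto.* The opening clears can write any state, and every step has $[A\ b]$ of full row rank.
- *$O_t$ is injective.* Under zero input, the state before a move is determined by the move's outputs and the state after it. The closing clears leave the state at zero.

A **probe** of a permutation $\sigma$ is a sequence of fewer than $N$ swaps whose $A^\times$-product is $\sigma$, followed by the same swaps in reverse. Both products over a whole probe equal $I$. If a probe has start $s$, middle $t$ and end $u$, invariant families satisfy

$$P_s\subseteq P_t\subseteq P_u,\qquad \sigma Q_s\subseteq Q_t\subseteq\sigma Q_u. \tag{6}$$

### 4.3 Proof of Theorem 4.1

**The program.** For each pair $S,S'\subseteq\{1,\dots,N\}$, fix a permutation $\sigma$ such that one of $S$ and $\sigma S'$ contains the other. A *round* probes all $4^N$ of these permutations, and a *test* consists of $2N+1$ rounds. Define blocks recursively:

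- A level-$N$ block is a test followed by $\mathsf{clear}_N$.
- For $\ell<N$, a level-$\ell$ block consists of six level-$(\ell+1)$ blocks, which form its *body*, followed by $\mathsf{clear}_\ell$.

The program runs one level-1 block. Its length is at most $N^224^N+6^N+4N\le2^{6N}$, and by minimality its order is $N$.

Suppose its matrix is a product of two matrices of order at most $N-1$. Take $P_t,Q_t$ from Lemma 4.2. By (5), neither contains the other at any minimal time.

**Good blocks.** A *checkpoint* is a time between moves that is not inside a probe. Let $E_\ell=\operatorname{span}(e_1,\dots,e_\ell)$, let $\Pi_\ell$ be the coordinate projection onto it, and put

$$f_\ell(t)=\dim(P_t\cap E_\ell)+\dim(Q_t\cap E_\ell).$$

The body of a level-$\ell$ block clears only coordinates above $\ell$. So $f_\ell$ is nondecreasing along its checkpoints.

Consider a level-$(\ell+1)$ block with start $s$ and end $u$. It finishes by clearing every coordinate above $\ell$. Hence every checkpoint $t$ in one of its tests satisfies

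$$P_s\cap E_\ell\ \subseteq\ P_t\cap E_\ell\ \subseteq\ \Pi_\ell P_t\ \subseteq\ P_u\cap E_\ell,$$

and likewise for $Q$. If $f_\ell(s)=f_\ell(u)$, all these inclusions are equalities, and so

$$\Pi_\ell P_t\subseteq P_t,\qquad \Pi_\ell Q_t\subseteq Q_t. \tag{7}$$

Call the level-1 block *good*. Call a level-$(\ell+1)$ block good if its parent is good and $f_\ell(s)=f_\ell(u)$.

**Good blocks exist at every level.** Let $g_\ell$ count the good blocks at level $\ell$. We claim that

$$g_{\ell+1}\ge6g_\ell-2(g_1+\dots+g_\ell). \tag{8}$$

List the good level-$\ell$ blocks in time order. Each of their children that is not good raises $f_\ell$ by at least one. It therefore suffices to bound the total rise of $f_\ell$ within their bodies.

Suppose the $i$-th and $(i+1)$-th listed blocks have their lowest common ancestor at level $m_i<\ell$. The function $f_{m_i}$ is nondecreasing on that ancestor's body, and $f_{m_i}\le f_\ell\le f_{m_i}+2(\ell-m_i)$. So $f_\ell$ falls by at most $2(\ell-m_i)$ from the end of one listed body to the start of the next. Since $0\le f_\ell\le2\ell$, the total rise is at most

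$$2\Big(\ell+\sum_i(\ell-m_i)\Big).$$

The expression in parentheses counts the listed blocks together with their ancestors. All of these are good, which proves (8).

By induction $g_{\ell+1}\ge2g_\ell$, because doubling at the earlier levels gives $g_1+\dots+g_\ell\le2g_\ell$. In particular, some level-$N$ block is good.

**The contradiction.** At the checkpoints of this block's test, (7) holds for every $\ell<N$. Thus $P_t$ and $Q_t$ are coordinate subspaces there.

By (6), both can only grow from one checkpoint of the test to the next. Their dimensions sum to at most $2N$, so both are constant on the checkpoints of some round. Let $S$ and $S'$ be their coordinate sets in that round. At the middle of the probe chosen for $(S,S')$, equation (6) shows that $P_t$ and $Q_t$ are the coordinate subspaces on $S$ and $\sigma S'$. One contains the other, a contradiction. ∎

### 4.4 Consequences

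Restriction to a contiguous diagonal block respects products of causal matrices and does not increase order. So any matrix of order $N$ that contains our prime as such a block is prime.

Padding by the identity gives $s(N,T)=N$ for all $T\ge2^{6N}$. Also, if each token selects one of the $O(N^2)$ steps used above, a uniformly random token sequence gives a prime with probability tending to one as $T\to\infty$.

*Necessity in Theorem 2.3.* A universal stack has total size at least $N$. Let $j$ be the first index with $n_1+\dots+n_j\ge N$. If (3) fails, the layers before $j$ have total size below $N$, and so do the layers from $j$ on. Such a stack cannot represent a prime of order $N$. ∎

A system on $\mathbb R^N$ with invertible transitions becomes plain after a change of basis at each time. Primes with $N\ge2$ therefore require singular transitions. However, they also affect nearby models.

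**Corollary 4.3.** *Suppose $\sum_i n_i\ge N$ but (3) fails. Then the stack approximates every matrix of order $N$ arbitrarily well. But for every bound $W$, the prime of Theorem 4.1 has a neighborhood containing no product $M_1\cdots M_K$ with $\operatorname{ord}M_i\le n_i$ and all entries of all factors in $[-W,W]$.*

*Proof.* For the first claim, perturb the transitions to be invertible and apply Lemma 3.1. For the second, the bounded factors form a compact set, since rank bounds are closed conditions. Their products form a compact set that misses the prime. ∎

## 5 Splitting with Square-Root Overhead

This section proves the upper bound of Theorem 2.4. We give an approximate converse to Lemma 4.2, and then construct suitable subspaces by pairing the intervals of Proposition 2.2.

### 5.1 From Subspaces to Factors

**Lemma 5.1.** *Let an invertible $M$ be realized by a system that is reachable at all times. Let $P_t$ be $A$-invariant and $Q_t$ be $A^\times$-invariant. Suppose that, for all $t$, both have dimension at most $n$ and $P_t+Q_t$ has codimension at most $k$. Then $M$ is a product of two causal matrices of order at most $n+k$.*

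*Proof.* Scaling the outputs changes neither $A$ nor $A^\times$, so assume $d_t=1$.

First let $k=0$. This case does not use reachability. Write $b_t=b_t'+b_t''$ with $b_t'\in P_{t+1}$ and $b_t''\in Q_{t+1}$. Consider two systems in series, with states $q_t\in Q_t$ and $p_t\in P_t$:

$$\begin{aligned}z_t&=c_tq_t+x_t,& q_{t+1}&=A_t^\times q_t+b_t''z_t,\\ y_t&=c_tp_t+z_t,& p_{t+1}&=A_tp_t+b_t'z_t.\end{aligned}$$

The sum $h_t=p_t+q_t$ satisfies (1), so their product is $M$.

For general $k$, take $k$ generic input sequences, and let the row vector $\gamma_t$ hold their values at time $t$. The states they produce form a map $S_t:\mathbb R^k\to X_t$ with $S_{t+1}=A_tS_t+b_t\gamma_t$. By reachability, $P_t+Q_t+\operatorname{im}S_t=X_t$ for every $t$.

Enlarge the state to $(h,\xi)\in X_t\oplus\mathbb R^k$, with

$$(h,\xi)\mapsto\big(A_th+b_t(\gamma_t\xi+x_t),\ \xi\big),\qquad y_t=c_th+\gamma_t\xi+x_t .$$

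Since $\xi$ starts at zero and stays there, this system still realizes $M$. Its inverse system has transitions $A_t^\times\oplus I$. So the families

$$\hat P_t=\{(p+S_t\xi,\ \xi):p\in P_t,\ \xi\in\mathbb R^k\},\qquad \hat Q_t=Q_t\oplus\mathbb R^k$$

have the required invariance. They have dimension at most $n+k$ and together span the enlarged state space, so the first case applies. ∎

### 5.2 Pairing Intervals

Suppose some intervals are matched in pairs. An interval is **lonely** at $t$ if it contains $t$ and has no partner that also contains $t$.

**Lemma 5.2.** *Consider intervals in $\{0,\dots,T\}$ such that each point lies in at most $N$ of them. They have a partial pairing in which $O(\sqrt{N\log T})$ intervals are lonely at each point.*

*Proof.* Build a balanced binary search tree on the points. Assign each interval to the highest node whose point it contains. The intervals containing a given $t$ are then assigned to $O(\log T)$ nodes.

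Fix a node. Rank its intervals $i=1,2,\dots$ by increasing left endpoint, and $j=1,2,\dots$ by decreasing right endpoint. They share a point. So if $w$ of them contain $t$, these are either the intervals with $i\le w$ or those with $j\le w$.

Let class $\ell$ consist of the intervals with $2^\ell\le\min(i,j)<2^{\ell+1}$. Its size $m$ is at most $2^{\ell+1}$. Sort the class by $i$ and cut it into strips of size $2\lceil\sqrt m\rceil$, the last possibly shorter. Within each strip, sort by $j$ and pair consecutive intervals.

At most one interval in the class is unpaired. A threshold on $i$ separates pairs in only one strip, and a threshold on $j$ separates at most one pair per strip. So the class has $O(2^{\ell/2})$ lonely intervals at $t$.

Only classes with $2^\ell\le w$ have an interval containing $t$, so the node contributes $O(\sqrt w)$. The values of $w$ sum to at most $N$ over $O(\log T)$ nodes. The Cauchy–Schwarz inequality gives the result. ∎

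### 5.3 The Upper Bound in Theorem 2.4

Take a reachable realization with $\dim X_t\le N$. Decompose the maps $A_t$ by Proposition 2.2, and pair the intervals by Lemma 5.2. Do the same for the maps $A_t^\times$. Let $k=O(\sqrt{N\log T})$ bound the number of lonely intervals at any time, in either pairing.

Give each pair $\{I,J\}$ of the first pairing its own generic coefficients $\lambda,\mu$. Let $P_t$ be spanned by the vectors $\lambda v_I(t)+\mu v_J(t)$, over all pairs in which both intervals have started by time $t$. This family is $A$-invariant, and $\dim P_t\le N/2+k$. Define $Q_t$ in the same way from the second pairing.

Fix $t$. Each pair whose two intervals contain $t$ spans a plane in $X_t$. Each pairing supplies at least $(\dim X_t-k)/2$ such planes, and the planes from one pairing form a direct sum. Hence any $i$ planes from the first pairing and $j$ planes from the second span a space of dimension at least

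$$2\max(i,j)\ge i+j.$$

Rado's theorem (1942) states that a finite family of subspaces has linearly independent representatives if every $m$ of them span dimension at least $m$. So our planes have independent representatives, and generic coefficients achieve this at all $t$ simultaneously.

Thus $P_t+Q_t$ has codimension at most $k$. Lemma 5.1 gives two factors of order at most $N/2+2k$. ∎

In particular, an invertible prime of order $N$ has length $2^{\Omega(N)}$, which matches Theorem 4.1. The split can also be iterated.

**Corollary 5.3.** *If $K$ is a power of two, every invertible matrix of order $N$ is a product of $K$ matrices of order at most $\big(\sqrt{N/K}+O(\sqrt{\log T})\big)^2$.*

*Proof.* One split replaces the order bound $n$ by a bound $n'$ with $\sqrt{n'}\le\sqrt{n/2}+O(\sqrt{\log T})$. The error terms sum geometrically. ∎

The total state is therefore $(1+o(1))N$ whenever $N/K$ is much larger than $\log T$.

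## 6 The Square-Root Overhead is Necessary

This section proves the lower bound of Theorem 2.4. The hard instance has no two state coordinates with nearly the same lifetime, so no good pairing exists.

**Proposition 6.1.** *Let $N\ge20$ and $2\le r\le N$ be even, and put $w=\lfloor N/r\rfloor$. There is an invertible matrix of order $N$ and length $O(N^6e^{2N/r^2})$ such that every factorization into two causal matrices has a factor of order at least $N/2+w/3072-1$.*

### 6.1 Buffers Running at Different Speeds

Divide the coordinates into $w$ *buffers* of even sizes $r_j\in[r,2r)$, for $0\le j<w$. We first define a schedule of resets in a continuous time $\tau$. Buffer $j$ has period $L_j=(1+1/r)^j$, and its $i$-th coordinate is reset at the times $L_j(i/r_j+\mathbb Z)$.

Put $L=\max_jL_j\le e^{N/r^2}$ and $\Lambda=NL$. The reset times cut $[0,\Lambda)$ into $O(N^2L)$ half-open *phases*. All averages over time are taken on $[0,\Lambda)$.

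A **bar** is the half-open interval between consecutive resets of one coordinate. At time $\tau$, the *age* of a coordinate is the fraction of its current bar that has elapsed. Define two sets of coordinates:

- $D(\tau)$ contains the coordinates of age at least $1/2$. It has exactly $N/2$ elements.
- The *front* $\partial(\tau)\subseteq D(\tau)$ contains, from each buffer $j$, the one coordinate with age in $[1/2,\,1/2+1/r_j)$. It has $w$ elements.

Both sets are constant on phases, because each $r_j$ is even.

Measure distance between intervals by $\operatorname{dist}([a,b),[a',b'))=|a-a'|+|b-b'|$. Distinct bars satisfy

$$\operatorname{dist}(I,I')\ge\max(|I|,|I'|)/(2r). \tag{9}$$

Within buffer $j$ the distance is at least $2L_j/r_j$. Across buffers, the lengths alone differ by at least a fraction $1/(r+1)$ of the larger one.

The next lemma says that about half of an invariant family lies on $D(\tau)$, and that this half avoids a constant fraction of the front.

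**Lemma 6.2.** *Let $P(\tau)\subseteq\mathbb R^N$ be subspaces that are constant on phases. Suppose that erasing the reset coordinates maps the subspace of each phase into that of the next, and that $|\dim P(\tau)-N/2|\le k\le N/16$. Then there are subspaces $P^\circ(\tau)\subseteq P(\tau)$ and sets $Z(\tau)\subseteq\partial(\tau)$ such that $P^\circ(\tau)$ is supported on $D(\tau)\setminus Z(\tau)$, and*

$$\operatorname{avg}\dim P^\circ\ge\frac N4-\frac{k+1}2,\qquad \operatorname{avg}|Z|\ge\frac w{32}.$$

*Proof.* Apply Proposition 2.2 to the subspaces $P(\tau)$ and the erasure maps between them. This gives intervals $J\subseteq[0,\Lambda)$ and vectors $v_J(\tau)$, with $\sum_J|J|=\int\dim P(\tau)\,d\tau$. Every coordinate is reset within time $L$, so $|J|\le L$. Call $J$ *complete* if it ends before $\Lambda$. At most $N$ intervals are incomplete.

Let $P^\circ(\tau)$ be spanned by the vectors $v_J(\tau)$ for which $J$ is complete and $\tau$ lies in the second half of $J$. Then

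$$\int\dim P^\circ(\tau)\,d\tau\ge\tfrac12\big((N/2-k)\Lambda-NL\big),$$

which is the first bound.

Suppose $J=[a,b)$ is complete, and $v_J(\tau)$ is nonzero in a coordinate whose current bar is $I=[a',b')$. That coordinate was not reset in $(a,\tau]$, so $a'\le a$. The vector vanishes at time $b$, so $b'\le b$. The midpoints therefore satisfy

$$\operatorname{mid}J=\operatorname{mid}I+\tfrac12\operatorname{dist}(I,J). \tag{10}$$

In particular, $P^\circ(\tau)$ is supported on $D(\tau)$.

Say that $J$ is *near* a bar $I$ if $\operatorname{dist}(I,J)<|I|/(4r)$, and call $I$ *free* if no $J$ is near it. Let $Z(\tau)$ contain the coordinates whose current bar $I$ is free and satisfies

$$0\le\tau-\operatorname{mid}I<|I|/(8r).$$

Then $Z(\tau)\subseteq\partial(\tau)$, and by (10) every vector of $P^\circ(\tau)$ vanishes on $Z(\tau)$.

By (9), each $J$ is near at most one bar $I$, and in that case $|I|\le\frac87|J|$. So the bars that are not free have total length at most $\frac87\cdot\frac9{16}N\Lambda=\frac9{14}N\Lambda$. The bars contained in $[0,\Lambda)$ have total length at least $N(\Lambda-2L)=(N-2)\Lambda$. Since $N\ge20$, the free bars among them have total length at least $N\Lambda/4$.

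Each of these contributes a fraction $1/(8r)$ of its length to $\int|Z(\tau)|\,d\tau$. Hence $\operatorname{avg}|Z|\ge N/(32r)\ge w/32$. ∎

### 6.2 Proof of Proposition 6.1

**The program.** We run the schedule in two nested loops. The outer loop visits the phases in order and performs the resets between them with $\mathsf{pole}$ moves. During each outer phase, the inner loop visits all phases in order and performs the resets with $\mathsf{zero}$ moves.

Suppose the outer loop is in the phase of $\tau$ and the inner loop is in the phase of $\tau'$. There we probe $w$ permutations $\sigma$, each mapping $D(\tau')$ onto $D(\tau)$ and $\partial(\tau')$ onto $\partial(\tau)$. Their restrictions to the fronts are the $w$ cyclic shifts of one bijection. The total length is $O\big((N^2L)^2\,wN\big)=O(N^6e^{2N/r^2})$.

**The bound.** Suppose the matrix is a product of two factors of order at most $n=N/2+k$. Subadditivity of order gives $k\ge0$. We may assume $k\le N/16$, since otherwise the claim already holds. By (5), the families $P_t,Q_t$ have dimensions within $k$ of $N/2$, and $\dim(P_t\cap Q_t)\le2k$.

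Sample $P_t$ at the start of each outer phase, and apply Lemma 6.2 to get $P^\circ(\tau)$ and $Z(\tau)$. Within each outer phase, sample $Q_t$ at the start of each inner phase, and apply the lemma to get $Q^\circ(\tau')$ and $Z'(\tau')$. These last two may depend on the outer phase.

All transitions $A_t$ in an inner loop equal $I$. So by (6), at the middle of a probe $\sigma$ we have $P_t\supseteq P^\circ(\tau)$ and $Q_t\supseteq\sigma Q^\circ(\tau')$. Both of the smaller spaces are supported on $D(\tau)\setminus\big(Z(\tau)\cap\sigma Z'(\tau')\big)$. Counting dimensions gives

$$2k\ \ge\ \dim P^\circ(\tau)+\dim Q^\circ(\tau')-\frac N2+|Z(\tau)\cap\sigma Z'(\tau')|.$$

Over the $w$ cyclic shifts, the last term has mean $|Z(\tau)|\,|Z'(\tau')|/w$. Now average over $\tau'$, and then over $\tau$. Lemma 6.2 yields

$$2k\ge-(k+1)+\frac w{1024},$$

so $k\ge w/3072-1$. ∎

### 6.3 The Lower Bound in Theorem 2.4

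We may assume $N$ is even, by decreasing it by one if necessary. Put $m=(\ln T)/20$, and let $r$ be the least positive even integer with $r\ge\sqrt{N/m}$. For $T\ge N^7$, the length in Proposition 6.1 is $O(T^{6/7+1/10})$, which is at most $T$ when $N$ is large. Pad the matrix by the identity to length $T$. Since $r\le\sqrt{N/m}+2$, we have $w=\Omega(\min\{N,\sqrt{N\log T}\})$.

Together with Sections 4.4 and 5.3 and the trivial bound $s(N,T)\le N$, this proves Theorem 2.4. ∎

## 7 Related Work and Discussion

### 7.1 Factorization of Linear Systems

The correspondence between cascades and complementary invariant subspaces of $A$ and $A^\times$ is classical (Bart, Gohberg, Kaashoek and Van Dooren 1980). Gohberg and Kaashoek (1986) developed it for time-varying systems. Lemmas 3.1, 4.2 and 5.1 adapt this idea to singular matrices and to factorizations with excess state. Dewilde and van der Veen (1998) construct cascades for lossless time-varying systems.

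The closest precedent for Theorem 2.3 is *quasicomplete factorization* (Zuidwijk 1997; Bart, Gohberg, Kaashoek and Ran 2008). There, a matrix-valued transfer function of degree $N$, invertible at infinity, is factored into at most $2N-1$ time-invariant factors of degree one. Our use of feedback to move the poles follows that theory.

Those results require time-invariant factors, and their obstructions need several channels. Here there is one channel, and each factor may change at every step, which gives it much more freedom. To our knowledge, the primes, the characterization (3) and the dependence on $T$ are new.

### 7.2 State Space Duality and Depth

Dao and Gu (2024) restrict diagonal transitions to scalar ones for reasons of efficiency. Corollary 3.2 and Theorem 4.1 give an algebraic difference between the two classes: scalar transitions always split with no overhead, while diagonal ones can be prime.

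Hu et al. (2025) express diagonal SSMs as sums of one-state masked attentions, and Pernet and Storjohann (2018) give related additive representations of quasiseparable matrices. Bao et al. (2025) compare depth and width for deep linear SSMs in the time-invariant setting.

### 7.3 Combinatorial Tools

Lemma 5.2 is a form of matching with low crossing number (Chazelle and Welzl 1989). Its dependence on the local count $w$ is in the spirit of Har-Peled and Sharir (2011). Lemma 6.2 compares the intervals of a subfamily with those of the ambient spaces, an idea familiar from persistence theory (Bauer and Lesnick 2015).

### 7.4 Limitations and Open Questions

Our factorizations are exact, but we do not bound their weights. We also do not claim that the parameters of a factor depend only on the current token. The finite-length upper bound assumes that the matrix is invertible.

The depth of one-state stacks at polynomial length remains open. Cutting such a stack in the middle and applying Theorem 2.4 shows that, at $T=N^7$, this depth lies between $N+\Omega(\sqrt{N\log N})$ and $2N-1$.

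## 8 Conclusion

State sizes add when selective SSMs are chained, but reversing the chain has a cost. Over all sequence lengths, a stack represents every $N$-state model exactly when some layer reaches $N$ states both together with its predecessors and together with its successors. For invertible models and two layers, the overhead grows as $\sqrt{N\log T}$, until at exponential length some models cannot be split at all.

## References

- Z. Bao, P. Yu, H. Jiang and Q. Li (2025). The effect of depth on the expressivity of deep linear state-space models. arXiv preprint.
- H. Bart, I. Gohberg, M. A. Kaashoek and A. C. M. Ran (2008). *Factorization of Matrix and Operator Functions: The State Space Method.* Birkhäuser.
- H. Bart, I. Gohberg, M. A. Kaashoek and P. Van Dooren (1980). Factorizations of transfer functions. *SIAM J. Control Optim.* 18.
- U. Bauer and M. Lesnick (2015). Induced matchings and the algebraic stability of persistence barcodes. *J. Comput. Geom.* 6.
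- B. Chazelle and E. Welzl (1989). Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete Comput. Geom.* 4.
- T. Dao and A. Gu (2024). Transformers are SSMs: Generalized models and efficient algorithms through structured state space duality. arXiv:2405.21060.
- P. Dewilde and A.-J. van der Veen (1998). *Time-Varying Systems and Computations.* Kluwer.
- Y. Eidelman and I. Gohberg (1999). On a new class of structured matrices. *Integral Equations Operator Theory* 34.
- P. Gabriel (1972). Unzerlegbare Darstellungen I. *Manuscripta Math.* 6.
- I. Gohberg and M. A. Kaashoek (1986). Minimal factorization of integral operators and cascade decompositions of systems. In *Constructive Methods of Wiener–Hopf Factorization.* Birkhäuser.
- S. Har-Peled and M. Sharir (2011). Relative $(p,\varepsilon)$-approximations in geometry. *Discrete Comput. Geom.* 45.
- J. Y.-C. Hu, X. Zhang, A. ElSheikh, W. Wu and H. Liu (2025). On structured state-space duality. arXiv:2510.04944.
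- C. Pernet and A. Storjohann (2018). Time and space efficient generators for quasiseparable matrices. *J. Symbolic Comput.* 85.
- R. Rado (1942). A theorem on independence relations. *Quart. J. Math.* 13.
- R. A. Zuidwijk (1997). Quasicomplete factorizations of rational matrix functions. *Integral Equations Operator Theory* 27.
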